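\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\J{\mathbb{J}}
\def\E{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cV{\mathcal{V}}
\def\bv{\bm{v}}
\def\bw{\bm{w}}
\def\sT{\mathsf{T}}
\def\bra{\langle}
\def\ket{\rangle}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{\bf Defective Eigenvalues under\\ Matrix-Valued Brownian Motion:\\
Markov Chains on Young Diagrams\\ and Cauchy Flights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We start the complex non-Hermitian matrix-valued Brownian motion from an
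arbitrary fixed matrix with a multiple eigenvalue. At a small time $s$ this
eigenvalue has split into rings with radii of order $s^{1/(2d)}$, where $d$
runs over the sizes of its Jordan blocks. We determine how an individual
eigenvalue moves, and find that it does not stay with one block size.
For a uniformly chosen eigenvalue path, the block size converges on the
time scale $\log\log(1/s)$ to an explicit reversible Markov chain.
We obtain its joint limit, in finite-dimensional distributions, with the
winding angle and with a time integral of the squared condition number.
The limit law depends only on the Young diagram of the eigenvalue.
Almost surely, on this time scale, every path spends with each block size
a fraction of time equal to the corresponding fraction of boxes of the diagram.
The same law describes the macroscopic motion at exponentially small times
for large matrices that are boundedly similar to a nilpotent Jordan matrix
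with a fixed number of blocks of proportional sizes. There, randomly chosen
eigenvalues become independent. For the shift matrix they perform
independent Cauchy flights on a dilating circle.

\vskip 0.2cm
\noindent Keywords: Defective eigenvalue, Non-Hermitian matrix-valued
Brownian motion, Young diagrams, Condition numbers, Winding angles, Cauchy process

\vskip 0.2cm
\noindent{\it 2020 Mathematics Subject Classification:} 60B20; 15A18; 47A55; 60J65
\end{abstract}

\section{Introduction}

Let $\lambda_0$ be an eigenvalue of $A\in\C^{n\times n}$. After a translation
we may assume $\lambda_0=0$. We write
$S_d:=(\delta_{j\,k-1})_{1\le j,k\le d}$ for the \textit{shift matrix} of size $d$.
Suppose that the Jordan canonical form of $A$ has $r_j\ge1$ blocks $S_{d_j}$
at $\lambda_0$, where $d_1>d_2>\cdots>d_q$.
These data form a \textit{Young diagram} with $r_j$ rows of length $d_j$.
We call $j$ a \textit{level} and put
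\begin{equation}
n_j:=r_jd_j,\quad R_j:=\sum_{k\le j}r_k,\quad N_j:=\sum_{k\le j}n_k,\quad
\alpha_j:=\frac1{d_j},\quad \pi_j:=\frac{n_j}{a_0},
\end{equation}
with $R_0=N_0=0$. Here $a_0:=N_q$ is the algebraic multiplicity of $\lambda_0$,
and $g_0:=R_q$ is its geometric multiplicity.

The diagram governs the response of $\lambda_0$ to perturbation.
By Lidskii's theorem \cite{Lid66,MBO97}, for a generic matrix $Z$,
exactly $n_j$ eigenvalues of $A+\varepsilon Z$ are of order
$\varepsilon^{1/d_j}$ as $\varepsilon\to0$. They form $r_j$ rings of $d_j$
points each. Every eigenvalue branch is a Puiseux series in $\varepsilon$,
and so it belongs to one level once and for all.

In this paper the perturbation is the
\textit{non-Hermitian matrix-valued Brownian motion} (BM),
\begin{equation}
M(s):=A+B(s),\quad s\ge0,
\label{eq:M}
\end{equation}
where the entries of $B$ are independent complex BMs with
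$\E|B_{jk}(s)|^2=s$. (The normalization usual in random matrix theory
has time parameter $ns$.)
Burda et al.\ \cite{Burda15} studied the case $A=S_n$ with $n$ large, and
observed that the eigenvalues pass from the origin to the unit circle in
no visible time. Motivated by this, Morimoto, Katori, and Shirai
\cite{MKS24a,MKS24b} analyzed the Jordan structure and the pseudospectra of
a deterministic family of defective matrices.
In \cite[Section 5 (3)]{MKS24b} they asked for universal probability laws
of defective eigenvalues, and pointed to the coupling between eigenvalue
processes and condition numbers.

A good deal is known at a single time. Small random perturbations of Jordan
matrices were studied in \cite{DH09,FPZ15,SV17}, and Basak \cite{Bas25}
found limiting spectral distributions of banded Toeplitz matrices under
exponentially small noise.
For the dynamics, the eigenvalues of \eqref{eq:M} are conformal local
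martingales whose speeds are the squared condition numbers
\cite{BD20,EKY23,GW18}, and space-time fluctuations of linear statistics
were obtained in \cite{BCH24}.
The equations for the eigenvalues are not closed, however, and symmetric
statistics do not tell which eigenvalue goes where.
To our knowledge, the law of an eigenvalue path leaving a defective
eigenvalue of general Jordan type has not been determined.
Our results are as follows.

\begin{description}
\item{(i)} Let $A$ be any fixed matrix, and choose uniformly one of the
$a_0$ eigenvalue paths that start at $\lambda_0$. As $s\to0$, its level
converges on the time scale $\log\log(1/s)$ to the stationary Markov chain
with jump rates
\begin{equation}
j\to j+1:\ \ \frac{R_j}{n_j}\,\frac{d_jd_{j+1}}{d_j-d_{j+1}},
\qquad
j+1\to j:\ \ \frac{R_j}{n_{j+1}}\,\frac{d_jd_{j+1}}{d_j-d_{j+1}}.
\label{eq:rates}
\end{equation}
We give the joint finite-dimensional limit of the level, the winding angle,
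and a time integral of the squared condition number. It depends on $A$ only
through the Young diagram. (See Theorem \ref{thm:main}.)

\item{(ii)} For fixed $A$, almost surely \textit{every} path from $\lambda_0$
spends the fraction $\pi_j$ of this doubly logarithmic time at level $j$.
Thus Lidskii's classification of branches fails along Brownian paths
whenever $q\ge2$, and the germ of a single eigenvalue path reveals all
the Jordan block sizes. (See Theorem \ref{thm:as}.)

\item{(iii)} Multiply all the block sizes by $L\to\infty$, and let $A$ be
boundedly similar to the resulting nilpotent Jordan matrix. Then the same
law describes the macroscopic motion at the times $s=e^{-2Lu}$, $u>0$,
and independently chosen eigenvalues become independent.
For $A=S_n$, the instantaneous expansion of \cite{Burda15} is resolved into
independent Cauchy flights on a dilating circle.
(See Theorems \ref{thm:main} and \ref{thm:chaos} and Example \ref{ex:rect}.)
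\end{description}

For $n=1$, (i) reduces to Spitzer's law for the winding of planar BM
\cite{Spi58} in its process form; see \cite{Dur82,PY86}, and \cite{BW21} for
windings of block determinants of unitary BM.
As in \cite{Dur82}, the Cauchy process arises because the logarithm of a
conformal martingale is a time-changed planar BM.
With several levels the difficulty is to identify the time change.
We compute the mean local time at each ring from Jensen's formula, and we
show that none of it is carried by rare events. The reason is algebraic:
two different leading minors of a generic matrix are coprime polynomials.
This allows an averaging argument in the spirit of \cite{PSV77}.

Section \ref{sec:results} defines the limit law and states the theorems.
Section \ref{sec:ring} treats the stationary process that describes one level.
In Section \ref{sec:local} we compare it with the eigenvalues of
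\eqref{eq:M} on bounded intervals of logarithmic time.
The theorems are proved in Section \ref{sec:proofs}, and
Section \ref{sec:future} collects open problems.
The letters $c,c',C$ denote positive constants that do not depend on $L$
and may change from line to line.

\section{Eigenvalue Processes and Their Limit Law}
\label{sec:results}

\subsection{The tagged eigenvalue}

Fix a Young diagram and put
$\J_\ell:=\bigoplus_{j=1}^q(S_{\ell d_j})^{\oplus r_j}$.
We let an integer $L$ tend to infinity in one of two settings.
\begin{description}
\item[Case I (fixed matrix).] $A=V(\J_1\oplus A')V^{-1}$ does not depend on
$L$, and $A'$ is invertible or absent. We put $\ell:=1$.
\item[Case II (large blocks).] $A=V\J_LV^{-1}$ has size $n=La_0$, and
$V=V_L$ satisfies $\sup_L\|V\|\|V^{-1}\|<\infty$. We put $\ell:=L$.
\end{description}
Case I covers every eigenvalue of every complex matrix.
Determinants of absent blocks are read as 1.

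A nonzero polynomial in the entries of $M(s)$ is a conformal local martingale
that is almost surely nonzero at each fixed $s>0$. Hence it never vanishes
for $s>0$. Applying this to the determinant and the discriminant, we see that
the eigenvalues form $n$ continuous paths, distinct and nonzero for $s>0$.
Exactly $\ell a_0$ of them start at $0$.
Given $B$, we choose one of these uniformly and call it the
\textit{tagged eigenvalue} $\Lambda(s)$.

Let $\cF_s$ be generated by $(B,\Lambda)$ up to time $s$. The conditional law
of $\Lambda|_{[0,s]}$ given $B$ depends only on $B|_{[0,s]}$, so $B$ remains
a BM for this filtration. Let $\bv,\bw$ be right- and left-eigenvectors for
$\Lambda(s)$ with $\bw^\dagger\bv=1$, and let $\kappa(s):=\|\bv\|\|\bw\|$ be the
\textit{condition number}. A simple eigenvalue is holomorphic in the matrix,
so $d\Lambda=\bw^\dagger dB\,\bv$ \cite{BD20,EKY23,GW18}.
Therefore, from any positive time on, $\log|\Lambda|$ and the continuous
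argument $\arg\Lambda$ are orthogonal local martingales with the common
quadratic variation $\frac12\int\kappa^2|\Lambda|^{-2}ds$.

For $u>u'>0$ define
\begin{align*}
X_L(u)&:=\frac{\ell}{L}\log|\Lambda(e^{-2Lu})|,\\
Y_L(u,u')&:=\frac{\ell}{L}
\Big\{\arg\Lambda(e^{-2Lu'})-\arg\Lambda(e^{-2Lu})\Big\},\\
T_L(u,u')&:=\frac{\ell^2}{2L^2}\int_{e^{-2Lu}}^{e^{-2Lu'}}
\frac{\kappa(s)^2}{|\Lambda(s)|^2}\,ds .
\end{align*}
Time runs forward as $u$ decreases. In Case II there is no rescaling of space.
The \textit{level} $\nu_L(u)$ of the tagged eigenvalue is the (smallest) index $j$
that minimizes $|X_L(u)+\alpha_ju|$.

\subsection{Main theorems}

Put $\gamma_j:=\alpha_{j+1}-\alpha_j$ for $1\le j<q$. For $\eta>0$ define a
tridiagonal $q\times q$ matrix $Q(\eta)$ by
\begin{equation}
(Q(\eta)h)_j:=
\frac{R_{j-1}}{n_j}\,\eta\,
\frac{h_{j-1}-h_j\cosh(\eta\gamma_{j-1})}{\sinh(\eta\gamma_{j-1})}
+\frac{R_j}{n_j}\,\eta\,
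\frac{h_{j+1}-h_j\cosh(\eta\gamma_j)}{\sinh(\eta\gamma_j)} .
\label{eq:Q}
\end{equation}
For $j=1$ the first term is omitted, and for $j=q$ the second term is
replaced by $-(R_q/n_q)\eta h_q$.
The limit $Q(0)$ is the generator with the rates \eqref{eq:rates}.
It is irreducible, and reversible with respect to $(\pi_j)$.
For $u\ge u'>0$ and $\eta\ge0$, let the matrix $P(u,u';\eta)$ solve
\begin{equation}
u\frac{\partial}{\partial u}P(u,u';\eta)=Q(\eta u)P(u,u';\eta),
\qquad P(u',u';\eta)=I .
\label{eq:P}
\end{equation}
In particular $P(u,u';0)=\exp\{\log(u/u')\,Q(0)\}$.

Take $u_0>u_1>\cdots>u_k>0$, levels $j_0,\dots,j_k$, and numbers
$\xi_p\in\R$, $\beta_p\ge0$. Put
\begin{align*}
\Psi_L&:=\prod_{p=0}^k1_{(\nu_L(u_p)=j_p)}\prod_{p=1}^k
\exp\Big\{i\xi_pY_L(u_{p-1},u_p)-\frac{\beta_p}{2}T_L(u_{p-1},u_p)\Big\},\\
\Psi_\infty&:=\pi_{j_0}\prod_{p=1}^k
P\Big(u_{p-1},u_p;\sqrt{\xi_p^2+\beta_p}\Big)_{j_{p-1}j_p}.
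\end{align*}

\begin{thm}
\label{thm:main}
In Cases I and II, as $L\to\infty$, we have
$X_L(u)+u/d_{\nu_L(u)}\to0$ in probability for each $u>0$, and
$\E\Psi_L\to\Psi_\infty$.
\end{thm}

Since $\Psi_\infty$ is continuous in $(\xi_p,\beta_p)$, the continuity theorem
shows that $(\nu_L,Y_L,T_L)$ converges in finite-dimensional distributions.
We denote the limit by $(\nu,Y,T)$.

\begin{thm}
\label{thm:as}
In Case I the following holds almost surely. For every eigenvalue path
$\lambda$ with $\lambda(0)=0$ and every bounded continuous $f:\R\to\R$,
\[
\lim_{s\to0}\frac{1}{\log\log(1/s)}\int_s^{1/e}
f\Big(\frac{\log|\lambda(s')|}{\log s'}\Big)\frac{ds'}{s'\log(1/s')}
=\sum_{j=1}^q\pi_j\,f\Big(\frac1{2d_j}\Big).
\]
\end{thm}

\begin{thm}
\label{thm:chaos}
In Case II, the average $\E[\Psi_L\,|\,B]$ over the $n$ eigenvalue paths
converges to $\Psi_\infty$ in probability. Consequently, any fixed number
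of eigenvalues, tagged independently given $B$, converge in
finite-dimensional distributions to independent copies of $(\nu,Y,T)$.
\end{thm}

\begin{ex}
\label{ex:rect}
For a rectangular diagram with rows of length $d$ we have
$P(u,u';\eta)=e^{-\eta(u-u')/d}$. Thus $Y$ gives the increments of a symmetric
Cauchy process, and $T$ those of a stable subordinator of index $1/2$.
Take $A=S_n$, that is, Case II with $d=r_1=1$ and $L=n$.
At time $e^{-2nu}$ almost all eigenvalues are close to the circle of radius
$e^{-u}$. The angular increments of randomly chosen eigenvalues are
asymptotically those of independent standard Cauchy processes in $u$.
\end{ex}

\begin{ex}
The diagrams in \cite[Proposition 3.2]{MKS24b} are rectangular or have
two row lengths $k$ and $k-1$. In the second case the tagged eigenvalue
leaves the long rows at rate $k-1$ and returns at rate $kr_1/r_2$.
\end{ex}

\begin{rem}
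The following heuristic, which is not used in the proofs, explains the
doubly logarithmic time. Let $A=S_2\oplus S_1$ and $\sqrt s=e^{-u}$. The
characteristic polynomial is $z^3+c_1z^2+c_2z+c_3$, with $c_1,c_2$ of order
$e^{-u}$ and $c_3$ of order $e^{-2u}$. The three roots have comparable
size when $\log|c_2|$ falls by $u/3$ below its typical value.
Since $c_2$ behaves like a planar BM, this happens at rate $3/u$, that is,
at rate 3 per unit of $\log u$. If the roots are then shuffled uniformly,
we obtain the rates 1 and 2 given by \eqref{eq:rates}.
\end{rem}

\section{Stationary Ring Processes}
\label{sec:ring}

By an \textit{Ornstein--Uhlenbeck (OU) process with covariance} $\Gamma$ we
mean the stationary process
$G_\sigma=e^{-\sigma}\Gamma^{1/2}\bm{b}(e^{2\sigma})$, $\sigma\in\R$,
where $\bm{b}$ is a standard complex BM in $\C^N$.
Covariances are always positive definite.
The next estimate is proved in Appendix \ref{sec:app}.

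\begin{lem}
\label{lem:hit}
Let $f_1,f_2$ be coprime nonzero homogeneous polynomials on $\C^N$.
Uniformly for $\Gamma$ in a compact set,
\[
\bP\Big(\min_{0\le\sigma\le1}\max\{|f_1(G_\sigma)|,|f_2(G_\sigma)|\}\le t\Big)
\le Ct^c,\qquad 0<t<1 .
\]
\end{lem}

We use two standard facts repeatedly.
\begin{description}
\item{(F1)} If continuous local martingales on $[0,K]$ converge in law, then
they converge in law jointly with their quadratic variations
\cite[Section VI.6]{JS03}.
\item{(F2)} If nonnegative integrable random variables converge in law, and
their means converge to the finite mean of the limit, then they are
uniformly integrable.
\end{description}

Fix a smooth even probability density $\phi$ supported in $[-1,1]$, and put
\begin{equation}
\psi(\rho):=\int\phi(\theta)(\rho-\theta)^+d\theta .
\label{eq:psi}
\end{equation}
Then $\psi''=\phi$, $\psi(\rho)=\rho^+$ for $|\rho|\ge1$, and
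$0\le\psi(\rho)-\rho^+\le1$. For a continuous semimartingale $\rho$ and an
interval $W$, we define a smoothed local time and its centered version by
\[
\cA(\rho,W):=\frac12\int_W\phi(\rho)\,d\bra\rho\ket,\qquad
\cD_j(\rho,W):=\cA(\rho,W)
-\int_W\Big\{\alpha_j\psi'(\rho)+\frac{R_{j-1}}{n_j}\Big\}d\sigma .
\]

Fix a level $j$. For $G\in\C^{R_j\times R_j}$, let $G'$ be its upper-left
corner of size $R_{j-1}$, and let $\Pi_j$ be the projection onto the last
$r_j$ coordinates. If $\det G'\ne0$, then
\begin{equation}
\det(\mu\Pi_j-G)=\det(-G')\prod_{p=1}^{r_j}(\mu-\mu_p),
\label{eq:pencil}
\end{equation}
where the $\mu_p$ are the eigenvalues of the Schur complement of $G'$ in $G$.
Let $\mathcal{G}$ be the set where $\det G'\neq0$ and the $\mu_p$ are distinct
and nonzero. It is the complement of an algebraic hypersurface, so it is
connected and an OU process $G_\sigma$ never leaves it.
Choose one of the $r_j$ continuous paths $\mu_p(\sigma)$ uniformly, call it
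$\mu(\sigma)$, and define the \textit{ring process}
\[
\rho_j^*(\sigma):=\alpha_j\log|\mu(\sigma)| .
\]
It is stationary. The roots are homogeneous of degree one and locally
holomorphic in $G$, so $\rho_j^*(\sigma)+\alpha_j\sigma$ is a local martingale.
Similarly, $\log|\det G'_\sigma|+R_{j-1}\sigma$ is a local martingale.

\begin{prop}
\label{prop:ring}
\begin{description}
\item{\rm(i)} For every $\Gamma$ and $K>0$, $\cD_j(\rho_j^*,[0,K])$ is
integrable with mean zero.
\item{\rm(ii)} As $K\to\infty$ through powers of 2,
$K^{-1}\E|\cD_j(\rho_j^*,[0,K])|\to0$ uniformly for $\Gamma$ in compact sets.
\end{description}
\end{prop}

\begin{proof}
(i) Put $\varrho_p:=\alpha_j\log|\mu_p|$ and
\[
\Phi:=\log|\det G'|+d_j\sum_{p=1}^{r_j}\psi(\varrho_p).
\]
Up to a bounded error, $\Phi$ is the logarithm of
$|\det G'|\prod_p\max(1,|\mu_p|)$. By \eqref{eq:pencil} and Jensen's formula,
this product lies between $\max(|\det G'|,|\det G|)$ and $(1+\|G\|)^{R_j}$.
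The polynomial $\det G$ is irreducible and $\det G'$ has lower degree, so they
are coprime. Lemma \ref{lem:hit} therefore gives
$\E\sup_{0\le\sigma\le K}|\Phi(G_\sigma)|<\infty$.

By It\^o's formula, the finite variation part of $\Phi(G_\sigma)$ is
\[
-R_{j-1}\sigma+d_j\sum_p\Big\{\cA(\varrho_p,[0,\sigma])
-\alpha_j\int_0^\sigma\psi'(\varrho_p)\Big\}
=d_j\sum_p\cD_j(\varrho_p,[0,\sigma]).
\]
Take expectations at localizing stopping times. We pass to the limit by
dominated convergence for $\Phi$ and the bounded drift, and by monotone
convergence for $\cA$. This gives
$n_j\E\cD_j(\rho^*_j,[0,K])=\E\Phi(G_K)-\E\Phi(G_0)=0$.

(ii) The pair $(G_\sigma,\mu(\sigma))$ is a stationary elliptic diffusion on
an $r_j$-fold covering space of $\mathcal{G}$. This space is connected,
because at $G=I\oplus{\rm diag}(\mu_1,\dots,\mu_{r_j})$ any two roots can be
interchanged by moving the diagonal entries. Hence the transition density is
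positive and the process is ergodic. By (i) and the $L^1$ ergodic theorem,
$e_K(\Gamma):=K^{-1}\E|\cD_j(\rho^*_j,[0,K])|\to0$ for each $\Gamma$.

The law of $\rho_j^*$ is continuous in $\Gamma$. By (F1), so is its joint law
with $\cA(\rho_j^*,[0,K])$, and by (i) so is the mean of the latter.
Thus $e_K$ is continuous by (F2). Stationarity gives $e_{2K}\le e_K$,
and Dini's theorem completes the proof.
\end{proof}

\section{Local Dynamics near the Rings}
\label{sec:local}

\subsection{Reduction of the characteristic polynomial}

From now on we use the logarithmic time $\tau=\frac12\log s$. Put
\[
Z_\tau:=e^{-\tau}V^{-1}B(e^{2\tau})V .
\]
This is an OU process whose covariance lies between $cI$ and $CI$. Since
$n\le CL$, standard Gaussian norm bounds show that on any interval of length
at most $CL$,
\begin{equation}
\sup_\tau\|Z_\tau\|\le L\quad\text{with probability at least }1-Ce^{-cL}.
\label{eq:norm}
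\end{equation}

Let $k_1\ge\cdots\ge k_{g_0}$ be the block sizes of $\J_\ell$.
Let $\bv_p(z),\bw_p(z)\in\C^n$ be supported on the $p$-th block, where they
equal $(1,z,\dots,z^{k_p-1})^{\sT}$ and $(z^{k_p-1},\dots,z,1)^{\sT}$,
respectively. Define
\[
G^{[j]}_\tau(z):=\big(\bw_p(z)^{\sT}Z_\tau\bv_{p'}(z)\big)_{1\le p,p'\le R_j}.
\]
Let $z$ range over a disk $|z|\le r<1$. The vectors of different blocks have
disjoint supports, and their norms lie in $[1,(1-r^2)^{-1/2}]$.
So $G^{[j]}(z)$ is an OU process whose covariance stays in a compact set
independent of $L$. Summing the absolute values of the terms of the power
series, we also find that, for each $K$,
\begin{equation}
\E\sup_{0\le\sigma\le K}\ \sup_{|z|\le r}
\big\|\partial_zG^{[j]}_{\tau+\sigma}(z)\big\|\le C .
\label{eq:lip}
\end{equation}
We normalize the characteristic polynomial as
\begin{equation}
F_j(\tau,z):=\frac{\det(zI-M(e^{2\tau}))}
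{\det(zI-A')\,e^{R_j\tau}\,z^{\ell(a_0-N_j)}} .
\label{eq:F}
\end{equation}
The next lemma is a uniform version of the Schur complement reductions
used in \cite{Lid66,MBO97} and \cite{DH09,SV17}.

\begin{lem}
\label{lem:red}
Assume $\tau\le-cL$, $\|Z_\tau\|\le L$, and $|z|^{\ell d_j}\le Ce^\tau$.
If $j<q$, assume also $|z|^{\ell d_{j+1}}\ge e^{\tau+cL}$. Then, uniformly,
\[
F_j(\tau,z)=\det\big(e^{-\tau}z^{\ell d_j}\Pi_j-G^{[j]}_\tau(z)\big)+O(e^{-c'L}).
\]
\end{lem}

\begin{proof}
For large $L$ we have $|z|\le r<1$, and in Case I $z$ tends to 0.
In $zI-\J_\ell\oplus A'$, select the last row and the first column of each
nilpotent block. The complementary submatrix is the direct sum of $zI-A'$ and
of bidiagonal matrices with $-1$ on the diagonal and $z$ below it. Its inverse
is bounded, and its determinant is $\pm\det(zI-A')$.

The vector $(zI-\J_\ell)\bv_p$ has the entry $z^{k_p}$ in the $p$-th selected
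row and vanishes elsewhere, and similarly for $\bw_p^{\sT}(zI-\J_\ell)$
and the selected columns. Hence the Schur complement is
${\rm diag}(z^{k_p})$, and its first variation under a perturbation $-E$ is
$-(\bw_p^{\sT}E\bv_{p'})_{p,p'}$. With $E=e^\tau Z_\tau$ we obtain
\[
\frac{\det(zI-M(e^{2\tau}))}{\det(zI-A')}
=\big(1+O(L^2e^\tau)\big)
\det\Big({\rm diag}(z^{k_p})-e^\tau G_\tau^{[q]}(z)+O(L^2e^{2\tau})\Big).
\]
Divide the rows $p\le R_j$ by $e^\tau$ and the rows $p>R_j$ by $z^{k_p}$.
All entries are now $O(L)$. The rows $p>R_j$ are exponentially close to those
of the identity matrix, and $e^{-\tau}z^{k_p}$ is exponentially small for
$p\le R_{j-1}$. The claim follows.
\end{proof}

\subsection{Convergence on bounded time windows}

Put
\[
\rho_j(\tau):=\ell\log|\Lambda(e^{2\tau})|-\alpha_j\tau ,
\]
so that $\rho_j(-Lu)=L\{X_L(u)+\alpha_ju\}$. By a \textit{mixed} ring process
we mean a ring process whose covariance is first chosen at random.

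\begin{prop}
\label{prop:local}
Fix $u_0>u_1>0$. There are compact sets $\cK_1,\dots,\cK_q$ of covariances
with the following property. Let $K>0$, $\tau_L\in[-Lu_0,-Lu_1]$,
$W:=[\tau_L,\tau_L+K]$, and let $\nu$ be the level at time $\tau_L$.
Every subsequence has a further subsequence along which $\tau_L/L$ converges
and the following hold for all $j$.
\begin{description}
\item{\rm(i)} $\bP(\nu=j\,|\,B)\to\pi_j$ in probability. Given $\nu=j$, the
process $(\rho_j(\tau_L+\sigma))_{0\le\sigma\le K}$ converges in law, jointly
with its quadratic variation, to a mixed ring process $\rho_j^*$ with
covariance in $\cK_j$.
\item{\rm(ii)} The variables $\cA(\rho_j,W)$ are uniformly integrable.
\end{description}
\end{prop}

\begin{proof}
(i) Let $k$ be uniform on $\{0,\dots,\ell-1\}$ and independent of $B$.
We use the local coordinate $\zeta$ given by
\[
z(\zeta):=\exp\{(\alpha_j\tau_L+2\pi ik+\zeta)/\ell\}.
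\]
As $k$ varies, the strip $0<{\rm Im}\,\zeta<2\pi$ is mapped onto $\ell$
disjoint sectors. Pass to a subsequence along which $\tau_L/L$ converges and,
for each $j$, the covariance of $G^{[j]}(z(0))$, which is a function of $k$,
converges in law. In both cases $z(\zeta)-z(0)\to0$ locally uniformly.
By \eqref{eq:norm}, \eqref{eq:lip}, and Lemma \ref{lem:red},
\begin{equation}
F_j(\tau_L+\sigma,z(\zeta))\ \longrightarrow\
\det\big(e^{d_j\zeta-\sigma}\Pi_j-G_\sigma\big)
\label{eq:conv}
\end{equation}
in law, locally uniformly in $(\sigma,\zeta)\in[0,K]\times\C$. Here $G$ is
an OU process with the limiting random covariance.

The zeros of the limit are simple and are given by
$e^{d_j\zeta}=e^\sigma\mu_p(\sigma)$. Almost surely exactly $n_j$ paths of
zeros start in the open strip, $d_j$ of them for each $p$. Along these paths,
\[
\ell\log|z(\zeta)|-\alpha_j(\tau_L+\sigma)
={\rm Re}\,\zeta-\alpha_j\sigma=\alpha_j\log|\mu_p(\sigma)| .
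\]
By Skorokhod representation and Rouch\'e's theorem, with probability tending
to 1 they are uniformly approximated by $n_j$ distinct eigenvalue paths.
At time $\tau_L$ these have level $j$ and lie in the $k$-th sector.
They start from $0$ at $s=0$, since in Case I the other paths stay away from
the origin for small $s$.

Now average over $k$. The fraction of the $\ell a_0$ paths that have level $j$
is at least $\pi_j-o(1)$ in probability. Also, for bounded continuous
$f\ge0$ on $C[0,K]$,
\[
\liminf\E\big[f(\rho_j(\tau_L+\cdot))\,1_{(\nu=j)}\big]\ge\pi_j\,\E f(\rho_j^*).
\]
Since $\sum_j\pi_j=1$, these lower bounds are limits. The event $\{\nu=j\}$
is determined at time $\tau_L$, so (F1) applies to
$\rho_j(\tau_L+\sigma)+\alpha_j\sigma$ conditionally on it.

(ii) We have $0\le\psi(\rho_j(\tau))\le1+|\tau|+\ell\log^+\|M(e^{2\tau})\|$.
It\^o's formula and localization, as in Proposition \ref{prop:ring}, give
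\begin{equation}
\E\cA(\rho_j,W)=\E\psi(\rho_j(\tau_L+K))-\E\psi(\rho_j(\tau_L))
+\alpha_j\E\int_W\psi'(\rho_j)\,d\tau .
\label{eq:ito}
\end{equation}
We claim that
\begin{equation}
\E\psi(\rho_j(\tau_L+K))-\E\psi(\rho_j(\tau_L))\ \longrightarrow\
\frac{K}{a_0}(R_{j-1}-\alpha_jN_{j-1}).
\label{eq:claim}
\end{equation}
Apply Jensen's formula on the circle $\ell\log|z|=\alpha_j\tau+\theta$, where
$|\theta|\le1$. By \eqref{eq:F},
\begin{align}
\frac1\ell\sum_\lambda(\ell\log|\lambda|-\alpha_j\tau-\theta)^+
&=\log|\det A'|+R_j\tau+\Big(a_0-N_j-\frac n\ell\Big)(\alpha_j\tau+\theta)
\nonumber\\
&\quad+{\rm Av}\log|F_j(\tau,\cdot)|,
\label{eq:jensen}
\end{align}
where the sum runs over all $n$ eigenvalues of $M(e^{2\tau})$ and Av is the
average over the circle.

We show that $\log|F_j(\tau_L,z)|$ is uniformly integrable on these circles.
For a square matrix with independent complex Gaussian entries of variance
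$\varepsilon^2$ and arbitrary means, the distance of a row from the span of
the preceding rows is below $\varepsilon t$ with probability at most $t^2$.
The modulus of the determinant is the product of these distances.
Applied to $zI-M$, this gives $\E(\log|F_j|)^2\le L^C$.
The matrix $G^{[j]}_\tau(z)$ has an independent summand of this type with
$\varepsilon=c$. So the determinant in Lemma \ref{lem:red} is below $t$ in
modulus with probability at most $Ct^c$, and the logarithm of its modulus is
bounded in $L^2$. The two logarithms differ by $o(1)$ outside an event of
probability $O(e^{-cL})$, and that event is negligible by the
Cauchy--Schwarz inequality.

It follows from \eqref{eq:conv} that, uniformly in $|\theta|\le1$,
\[
\E\,{\rm Av}\log|F_j(\tau_L,\cdot)|\ \longrightarrow\
\frac1{2\pi}\int_0^{2\pi}
\E\log\big|\det\big(e^{d_j(\theta+i\varphi)}\Pi_j-G_0\big)\big|\,d\varphi .
\]
The limit is the same for $\tau_L+K$, since this change moves $z(0)$ by $o(1)$
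and does not affect the limiting covariance.
Integrate \eqref{eq:jensen} against $\phi(\theta)$. The increment over $W$ of
$\ell^{-1}\E\sum_\lambda\psi(\ell\log|\lambda|-\alpha_j\tau)$ then tends to
$K\{R_j+\alpha_j(a_0-N_j-n/\ell)\}$.

In Case II we have $n/\ell=a_0$. In Case I we must remove the $n-a_0$ paths
with $\lambda(0)\ne0$. Outside an event of probability $O(e^\tau)$ we have
$\sup_{s\le e^{2\tau}}\|B(s)\|\le e^{\tau/2}$, so each of them contributes
$\log|\lambda(0)|-\alpha_j\tau+o(1)$ to the mean. In both cases the paths from
$0$ contribute $K(R_j-\alpha_jN_j)=K(R_{j-1}-\alpha_jN_{j-1})$ to the limit.
This proves \eqref{eq:claim}.

By (i), $\rho_j$ tends to $+\infty$ uniformly on $W$ if $\nu<j$, and to
$-\infty$ if $\nu>j$, in probability. Hence \eqref{eq:ito}, \eqref{eq:claim},
and Proposition \ref{prop:ring} (i) yield
\begin{align*}
\lim\E\cA(\rho_j,W)
&=\frac K{a_0}(R_{j-1}-\alpha_jN_{j-1})
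+\alpha_j\Big\{\frac{KN_{j-1}}{a_0}+\pi_j\E\int_0^K\psi'(\rho_j^*)\,d\sigma\Big\}\\
&=\pi_j\,\E\cA(\rho_j^*,[0,K]).
\end{align*}
By (i) this is the mean of the limit in law of $\cA(\rho_j,W)$.
Now apply (F2).
\end{proof}

\section{Dynamics on Long Logarithmic Time Scales}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof1}

The assertion on $X_L$, and $\bP(\nu_L(u)=j\,|\,B)\to\pi_j$, follow from
Proposition \ref{prop:local} (i). Fix $u_0>u_1>0$, a level $j_1$, $\xi\in\R$,
and $\beta\ge0$. Put $\eta:=\sqrt{\xi^2+\beta}$, $\tau_0:=-Lu_0$, and
$\tau_1:=-Lu_1$.

\medskip\noindent\textit{Step 1: a test function.}
For $v\in[-u_0,-u_1]$ let $h_j(v):=P(-v,u_1;\eta)_{jj_1}$.
Let $h(v,\cdot)$ be the bounded continuous function on $\R$ that equals $h_j(v)$
at $x=\alpha_jv$, $1\le j\le q$, and solves $\partial_x^2h=\eta^2h$ elsewhere.
It is Lipschitz in $(v,x)$ and smooth up to each side of the lines
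$x=\alpha_jv$. Denote by $p_j^+$ and $p_j^-$ its right and left
$x$-derivatives at $\alpha_jv$, and put $b_j:=p_j^+-p_j^-$.
The distance between the lines $j$ and $j+1$ is $\gamma_j|v|$. Solving for $h$
between them, we see that \eqref{eq:Q} and \eqref{eq:P} say precisely that
$\dot h_j+(R_{j-1}p_j^+-R_jp_j^-)/n_j=0$. Since $R_j-R_{j-1}=\alpha_jn_j$,
this is
\begin{equation}
\dot h_j-\alpha_jp_j^-=-b_j\frac{R_{j-1}}{n_j}.
\label{eq:glue}
\end{equation}
Define $H(v,x):=\int h(v,x-\theta/L)\phi(\theta)d\theta$. This function is
$C^1$ in $v$ and smooth in $x$. It and its first derivatives are bounded
uniformly in $L$, we have $H\to h$ uniformly, and
\begin{equation}
\partial_x^2H-\eta^2H=L\sum_jb_j(v)\,\phi\big(L(x-\alpha_jv)\big).
\label{eq:Hxx}
\end{equation}
On the two sides of the $j$-th line, $\partial_vh$ has the limits
$\dot h_j-\alpha_jp_j^\pm$. By \eqref{eq:glue}, uniformly in $v$ and for
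bounded $\rho$,
\begin{equation}
(\partial_vH)\Big(v,\alpha_jv+\frac\rho L\Big)\ \longrightarrow\
-b_j(v)\Big\{\alpha_j\psi'(\rho)+\frac{R_{j-1}}{n_j}\Big\}.
\label{eq:Hv}
\end{equation}

\medskip\noindent\textit{Step 2: It\^o's formula.}
For $\tau\in[\tau_0,\tau_1]$ write $x_\tau:=X_L(-\tau/L)$ and
$y_\tau:=Y_L(u_0,-\tau/L)$. These are orthogonal local martingales with
$d\bra x\ket=d\bra y\ket=L^{-2}d\bra\rho_j\ket$, and
$\bra y\ket_{\tau_1}=T_L(u_0,u_1)$. Put
\[
\Xi_\tau:=\exp\Big\{i\xi y_\tau-\frac\beta2\bra y\ket_\tau\Big\},\qquad
U_\tau:=H(\tau/L,x_\tau)\,\Xi_\tau .
\]
By It\^o's formula and \eqref{eq:Hxx},
\begin{equation}
dU=d\cM+\frac1L\,\Xi\,d\cV,
\label{eq:dU}
\end{equation}
where $\cM_{\tau_0}=0$ and
\[
d\cM:=\Xi\,(\partial_xH\,dx+i\xi H\,dy),\qquad
d\cV:=\partial_vH\,d\tau+\sum_jb_j\,\cA(\rho_j,d\tau).
\]
The process $U$ is bounded, and the total variation of $\cV$ is integrable by
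\eqref{eq:ito}. Hence $\cM$ is a true martingale.

\medskip\noindent\textit{Step 3: averaging.}
We prove that
\begin{equation}
\frac1L\,\E\Big|\int_{\tau_0}^{\tau_1}\Xi\,d\cV\Big|\longrightarrow0 .
\label{eq:avg}
\end{equation}
Let $W\subset[\tau_0,\tau_1]$ be any sequence of windows of length $K$.
Pass to a subsequence as in Proposition \ref{prop:local}, with $\tau_L/L\to v$.
Since $|\Xi|\le1$,
\[
\Big|\int_W\Xi\,d\cV\Big|\le|\cV(W)|+|\cV|(W)\,{\rm osc}_W\,\Xi .
\]
The total variation $|\cV|(W)\le C\{K+\sum_j\cA(\rho_j,W)\}$ is uniformly
integrable by Proposition \ref{prop:local} (ii). By part (i), the increment
of $L^2\bra y\ket$ over $W$ is tight. So the oscillation of $\Xi$ tends to 0 in
probability, and the second term tends to 0 in $L^1$.

On $\{\nu=j\}$, with probability tending to 1, $\cA(\rho_{j'},W)=0$ for all
$j'\ne j$. By \eqref{eq:Hv} we have $\cV(W)-b_j(v)\cD_j(\rho_j,W)\to0$ in
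probability on this event. Using uniform integrability again, and since the
windows were arbitrary,
\[
\limsup_{L\to\infty}\ \sup_W\ \E\Big|\int_W\Xi\,d\cV\Big|
\le C\max_j\sup_{\Gamma\in\cK_j}\E|\cD_j(\rho_j^*,[0,K])| ,
\]
with $C$ independent of $K$. Cut $[\tau_0,\tau_1]$ into at most
$L(u_0-u_1)/K$ such windows and one shorter interval. The shorter interval
contributes $O(1/L)$ to \eqref{eq:avg} by Proposition \ref{prop:local} (ii).
Let $L\to\infty$ and then $K\to\infty$ through powers of 2.
Proposition \ref{prop:ring} (ii) gives \eqref{eq:avg}.

\medskip\noindent\textit{Step 4: conclusion.}
At $\tau_0$ and $\tau_1$, the point $x_\tau$ is within $o(1)$ of the line of
its level, in probability. Thus \eqref{eq:dU} and \eqref{eq:avg} give
\begin{equation}
1_{(\nu_L(u_1)=j_1)}\,e^{i\xi Y_L(u_0,u_1)-\beta T_L(u_0,u_1)/2}
=P(u_0,u_1;\eta)_{\nu_L(u_0)\,j_1}+\cM_{\tau_1}+o(1)
\label{eq:step}
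\end{equation}
with the error in $L^1$. Multiply by any variable of modulus at most 1 that is
determined at time $\tau_0$, and take expectations. The martingale term
vanishes. Applying this to $(u_{p-1},u_p)$ for $p=k,k-1,\dots,1$, we obtain
$\E\Psi_L\to\Psi_\infty$. \qed

\subsection{Proof of Theorem \ref{thm:as}}

Weak convergence is determined by countably many functions, so we may fix $f$.
We may also assume $\sum_j\pi_jf(\alpha_j/2)=0$. Substitute $s'=e^{-2u}$.
For an integer $m\ge2$ and a path $\lambda$, put
\[
I_k(\lambda):=\frac1{\log m}\int_{m^k}^{m^{k+1}}
f\Big(-\frac{\log|\lambda(e^{-2u})|}{2u}\Big)\frac{du}u .
\]
Apply Theorem \ref{thm:main} at two times with $L=m^k$, and use dominated
convergence. As $k\to\infty$, $\E I_k(\Lambda)^2$ tends to the mean square
$\epsilon_m^2$ of the time average of $f(\alpha_\nu/2)$, taken over an interval
of length $\log m$ for the stationary chain with generator $Q(0)$.
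This chain is irreducible, so $\epsilon_m\to0$ as $m\to\infty$.

Let $D_k$ be the maximum of $|I_k(\lambda)|$ over the $a_0$ paths of smallest
modulus at time $\tau=-m^{k+1}$. Almost surely, for all large $k$, these are the
paths from $0$. Hence $\limsup_k\E D_k\le a_0\epsilon_m$.

The variable $D_k$ is bounded, and it is a function of the OU process $Z_\tau$
on $[-m^{k+1},-m^k]$. By the Markov property and the spectral gap of the OU
semigroup, functions of two time intervals at distance $t$ have correlation at
most $e^{-t}$. So the variance of $D_1+\cdots+D_N$ is $O(N)$. Chebyshev's
inequality along squares $N$, together with boundedness, gives
\[
\limsup_{N\to\infty}\frac1N\sum_{k=1}^ND_k\le a_0\epsilon_m
\quad\text{almost surely}.
\]
This bounds the upper limit of the absolute value of the average in the
theorem, simultaneously for all paths from $0$. Let $m\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:chaos}}

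We are in Case II, so $x=\log|\lambda|$. For $\epsilon>0$, call an eigenvalue
\textit{far} at time $\tau$ if $|\log|\lambda|-\alpha_j\tau/L|\ge\epsilon$
for all $j$, and \textit{near} otherwise.

\begin{lem}
\label{lem:far}
For each small $\epsilon>0$ there is $C$ such that, with probability tending
to 1, at most $C\log L$ eigenvalues are far at every time
$\tau\in[\tau_0,\tau_1]$.
\end{lem}

\begin{proof}
We work on the event \eqref{eq:norm}. We have
$\|(zI-\J_L)^{-1}\|\le n\max(1,|z|^{-Ld_1})$. By the Neumann series there is
no eigenvalue with $\log|z|\ge\alpha_1\tau/L+\epsilon$.

By a finite subdivision we may restrict to $|\tau/L-v|\le\epsilon/4$ for a
fixed $v$. The other far eigenvalues then lie in fixed compact subsets of the
domains
\[
\Omega_j:=\{z:\alpha_{j+1}v+\epsilon/2<\log|z|<\alpha_jv-\epsilon/2\},
\quad 1\le j\le q,
\]
where the lower bound is omitted for $j=q$, so that $\Omega_q$ is a disk.
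On $\Omega_j$ the function $F_j(\tau,\cdot)$ is holomorphic. By
Lemma \ref{lem:red} it equals $\det(-G_\tau^{[j]}(z))+O(e^{-cL})$, and so it is
bounded by $L^C$.

Fix a nonzero $z_1\in\Omega_j$. The Gram matrix of the two linear forms
$Z\mapsto\bw_p(\pm z_1)^{\sT}Z\bv_{p'}(\pm z_1)$ tends to a matrix with diagonal
entries $(1-|z_1|^2)^{-2}$ and off-diagonal entries $(1+|z_1|^2)^{-2}$, which is
positive definite. So for large $L$ the pair $(G^{[j]}(z_1),G^{[j]}(-z_1))$ is an
OU process with covariance in a compact set. Apply Lemma \ref{lem:hit} to its
two determinants, with a union bound over $O(L)$ unit intervals. With
probability tending to 1, at every time one of $|F_j(\tau,\pm z_1)|$ is at least
$L^{-C}$.

By the Poisson--Jensen inequality, the Green function of $\Omega_j$ with pole
at that point, summed over the zeros of $F_j(\tau,\cdot)$, is at most $C\log L$.
The Green function is bounded below on compact subsets, and the lemma follows.
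\end{proof}

We return to the notation of Section \ref{sec:proof1}. Label the eigenvalues
at time $\tau_0$ by $p=1,\dots,n$ in lexicographic order, and let $x^p$ and
$\cM^p$ be the processes of the $p$-th path. Let $\omega_p$ be weights of
modulus at most 1 that are determined by $B$ up to time $\tau_0$. We show that
\begin{equation}
\overline{\cM}_{\tau_1}:=\frac1n\sum_{p=1}^n\omega_p\cM^p_{\tau_1}
\longrightarrow0\quad\text{in probability}.
\label{eq:Mbar}
\end{equation}
Let $\chi_p\,d\tau$ be the quadratic variation of $\cM^p$, with the real and
imaginary parts added. If $\eta>0$, then $H$ and $\partial_xH$ decay
exponentially in $x$. If $\eta=0$, then $\xi=0$ and $\partial_xH$ has compact
support. In either case $\chi_p\,d\tau\le Ce^{-c|x^p|}d\bra x^p\ket$.

For continuous $g\ge0$ and $\alpha\in[0,1]$, repeat the derivation of
\eqref{eq:ito} with the convex function $\int g(\theta)(\cdot-\theta)^+d\theta$.
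Since $\E x_{\tau_1}^+\le C$, we get
\[
\E\int_{\tau_0}^{\tau_1}g(x_\tau-\alpha\tau/L)\,d\bra x\ket_\tau
\le C\int g(\theta)(1+|\theta|)\,d\theta .
\]
Consequently, with $C$ independent of $\epsilon$,
\[
\E\int_{\tau_0}^{\tau_1}\frac1n\sum_{p}\chi_p\,d\tau\le C,\qquad
\E\int_{\tau_0}^{\tau_1}\frac1n\sum_{p\ {\rm near}}\chi_p\,d\tau\le C\epsilon .
\]
By the Kunita--Watanabe and Cauchy--Schwarz inequalities, the quadratic
variation of $\overline{\cM}$ has density at most
\[
\Big(\frac1n\sum_p\sqrt{\chi_p}\Big)^2
\le\frac2n\sum_{p\ {\rm near}}\chi_p
+\frac{2\,\sharp\{p\ {\rm far}\}}{n}\cdot\frac1n\sum_p\chi_p .
\]
The integral of the last term tends to 0 in probability by Lemma \ref{lem:far},
and $\epsilon$ is arbitrary. So the quadratic variation tends to 0 in
probability, which proves \eqref{eq:Mbar}.

Multiply \eqref{eq:step} by the weights and average over the paths.
By \eqref{eq:Mbar}, the induction in Step 4 now holds in probability with
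$\E[\,\cdot\,|\,B]$ in place of $\E$. It ends with
$\bP(\nu_L(u_0)=j_0\,|\,B)\to\pi_{j_0}$. Hence
$\E[\Psi_L\,|\,B]\to\Psi_\infty$. For independently tagged eigenvalues, the joint
transform is the expectation of a product of such bounded conditional
expectations, so it converges to the product of their limits. \qed

\section{Future Problems}
\label{sec:future}

\begin{description}
\item{(1)} In Case I we have found the law of one path. The eigenvalues of a
ring move together most of the time, so the $a_0$ paths should remain
dependent in the limit. Their joint law would be a process on fillings of the
Young diagram, or more finely a random braid. We have not determined it.

\item{(2)} Theorem \ref{thm:main} applies to the matrices of \cite{MKS24b} at
each fixed size, but Case II does not cover their large-size limit. There the
circles are replaced by dilating symbol curves with self-intersections.
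We expect the strips behind \eqref{eq:Q} to be replaced by the components of
the complement of the curve, each with its Dirichlet-to-Neumann operator.

\item{(3)} Our proofs use the conformal invariance of complex BM. For real
matrix-valued BM the eigenvalues collide on the real axis, and the
corresponding law is open.
\end{description}

\appendix
\section{Proof of Lemma \ref{lem:hit}}
\label{sec:app}

We may assume that $f_1$ and $f_2$ are nonconstant. Their common zero set
$\Sigma$ is a cone of complex codimension 2, hence of real codimension 4.
By the \L ojasiewicz inequality on the unit ball \cite[Section 2.6]{BCR98} and
homogeneity, there is $m\ge1$ such that
\[
\max\{|f_1(G)|,|f_2(G)|\}\ge c\Big(\frac{{\rm dist}(G,\Sigma)}{1+\|G\|}\Big)^m,
\quad G\in\C^N .
\]
By Wongkew's theorem \cite{Won93}, the $\delta$-neighborhood of a real algebraic
set of codimension 4 meets a ball of radius $R\ge1$ in $\R^{2N}$ in volume at
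most $C\delta^4R^{2N-4}$, for $\delta\le1$. Summing against the Gaussian density
gives $\bP({\rm dist}(G_0,\Sigma)\le2\delta)\le C\delta^4$.

Cut $[0,1]$ into $O(\delta^{-3})$ intervals of length at most $\delta^3$.
On each of them, $G$ oscillates by more than $\delta$ with probability at most
$Ce^{-c/\delta}$. Therefore
\[
\bP\Big(\min_{0\le\sigma\le1}{\rm dist}(G_\sigma,\Sigma)\le\delta\Big)
\le C\delta^{-3}(\delta^4+e^{-c/\delta})\le C\delta .
\]
Also $\bP(1+\max_{0\le\sigma\le1}\|G_\sigma\|\ge1/\delta)\le C\delta$.
Outside these two events,
$\max\{|f_1(G_\sigma)|,|f_2(G_\sigma)|\}>c\delta^{2m}$ on $[0,1]$.
For small $t$, choose $\delta$ with $c\delta^{2m}=t$. \qed

\end{document}
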